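\documentclass[a4paper,10pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[textwidth=14.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\lift}[1]{\widehat{\mathcal{#1}}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Principal Minors of P-Tensors and \\ a Matrix-Forest Theorem for Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
P-matrices are defined by their principal minors, whereas P-tensors are defined by a sign condition. We connect the two notions in every order. A tensor of odd order, or a symmetric tensor of any order, is shown to be a P$_0$-tensor if and only if its sum with each completely positive tensor has nonnegative principal minors. We then construct a linear map from tensors to matrices which preserves the identity, nonnegativity and diagonal dominance, and whose determinant is an explicit product of powers of the principal minors of the tensor. It gives a matrix-forest theorem for diagonally dominant tensors. In particular, for the Laplacian and signless Laplacian tensors of a uniform hypergraph, this product has nonnegative integer coefficients in the edge weights. Determinantal inequalities for M- and H-tensors are derived. As a computational application, the normalized proper principal minors of the Laplacian tensor of a connected hypergraph are approximated in randomized polynomial time, while deciding the singularity of a P-tensor is shown to be NP-hard.

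  \vskip 12pt
  \noindent {\bf Key words.} P-tensor, principal minor, resultant, M-tensor, Laplacian tensor, matrix-forest theorem

  \vskip 12pt
  \noindent {\bf AMS subject classifications.} 15A15, 15A69, 15B48, 05C65, 13P15
\end{abstract}

\section{Introduction}

A real square matrix is a P-matrix when all of its principal minors are positive. Fiedler and Pt\'ak \cite{Fiedler62} proved that this happens exactly when the matrix reverses the sign of no nonzero vector, and much of the theory comes from passing between these two descriptions (see \cite{Berman94}). For the main subclasses, the minors are understood in detail. Those of a graph Laplacian count spanning forests, and those of a diagonally dominant matrix have a similar expansion without cancellation (see \cite{Chaiken82}). Those of M- and H-matrices satisfy the inequalities of Hadamard, Fischer, Koteljanskii and Ostrowski.

For tensors, the theory has been built on the sign condition. Song and Qi \cite{Song15a} introduced P- and P$_0$-tensors in this way. Ding, Luo and Qi \cite{DLQ15} gave a homogeneous definition which also works in odd order, and showed that it covers M-tensors, H-tensors with nonnegative diagonal, completely positive (CP) tensors and hypergraph Laplacians. They proposed the symmetric P$_0$-tensors as the odd-order counterpart of positive semidefinite (PSD) tensors. Other counterparts, among them the strongly PSD tensors, were recently studied by Qi and Cui \cite{QiCui25}.

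A tensor $\ten{A}$ also has a determinant, the resultant of the system $\ten{A}\x^{m-1}={\bf 0}$ (see \cite{HHLQ13,Qi05}). Its relation to definiteness is known for symmetric tensors of even order \cite{Nie12,Qi05}. Gowda, Luo, Qi and Xiu \cite[Section 5]{Gowda15} remarked that its relation to the Z-property was unclear, and they used a topological degree in its place, which works only in even order. Our first result is a characterization of P-tensors of all orders by principal minors. It shows that a single determinantal condition describes the PSD tensors in even order and the P$_0$-tensors of \cite{DLQ15} in odd order.

Our main result reduces the principal minors of a tensor to a matrix with the same sign structure. To an $m^{\rm th}$-order $n$-dimensional tensor $\ten{A}$ we attach a matrix $\lift{A}$, whose entries are sums of entries of $\ten{A}$, such that
\begin{equation}\label{eq_main}
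  \det \lift{A} = \prod_{\emptyset\neq S\subseteq[n]} \det(\ten{A}_S)^{\,c^{\,n-|S|}},
  \qquad c=\sum_{k=0}^{m-2}(n^k-1).
\end{equation}
Here $\ten{A}_S$ is the principal subtensor on $S$, and $0^0=1$. For $m=2$ we have $\lift{A}=\ten{A}$. For a hypergraph Laplacian, the right-hand side of \eqref{eq_main} thereby becomes a generating function of forests. To our knowledge, no such extension of Kirchhoff's theorem was available for the determinants of Laplacian tensors.

Several earlier constructions are close to ours. Macaulay's matrix \cite{Macaulay02} is also linear in the tensor and preserves nonnegativity, but its determinant has an extraneous factor which in general is not composed of principal minors. Eisenbud and Schreyer \cite{ES03} represent a power of the resultant as a determinant, without control of signs. We combine Atkinson's operator determinants \cite{Atkinson72} with a companion-type linearization of each equation. These tools were used together for root finding by Plestenjak and Hochstenbach \cite{PH16}; the point here is to choose the linearization so that the signs are kept and every extra factor is a principal minor. The known combinatorial descriptions of the determinant are the trace formulae of \cite{MS11,Shao15} and the Harary--Sachs theorem of Clark and Cooper \cite{CC21}, which express it as a sum with signs.

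Section 2 collects the definitions and the facts that we quote. The determinantal characterizations of P- and P$_0$-tensors are proved in Section 3, and the identity \eqref{eq_main} in Section 4. Section 5 contains the matrix-forest theorem and the inequalities for M- and H-tensors. The computation of determinants is treated in Section 6, and Section 7 ends with a question that we leave open.

\section{Definitions and Basic Properties}

Let $T_{m,n}$ be the space of real $m^{\rm th}$-order $n$-dimensional tensors, where $m\geq2$, and let $S_{m,n}$ be the subspace of symmetric tensors. The identity tensor is $\ten{I}$. Throughout, $d:=m-1$. For a word $W=i_2\cdots i_m\in[n]^d$ we write $a_{iW}=a_{ii_2\cdots i_m}$, and for any word $w$ we write $x^w$ for the product of the variables indexed by its letters. Thus
$$
(\ten{A}\x^d)_i=\sum_{W\in[n]^d}a_{iW}\,x^W .
$$

\begin{definition}[P- and P$_0$-tensors \cite{DLQ15}]
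  A tensor $\ten{A}\in T_{m,n}$ is a P-tensor if every nonzero $\x\in\R^n$ has an index $i$ with $x_i^d(\ten{A}\x^d)_i>0$. It is a P$_0$-tensor if every nonzero $\x\in\R^n$ has an index $i$ with $x_i\neq0$ and $x_i^d(\ten{A}\x^d)_i\geq0$.
\end{definition}

We denote the two classes by $P(m,n)$ and $P_0(m,n)$. The set $P(m,n)$ is open and its closure is $P_0(m,n)$ \cite[Theorem 5.1]{DLQ15}. Both properties pass to principal subtensors, and both survive the addition of a nonnegative diagonal tensor. For even $m$, the symmetric P$_0$-tensors form the cone $PSD_{m,n}$ of symmetric PSD tensors \cite{Song15a}. The cone $CP_{m,n}$ consists of the finite sums of tensors ${\bf u}^{\otimes m}$ with ${\bf u}\geq{\bf 0}$. It contains the nonnegative diagonal tensors. It spans $S_{m,n}$, so it has interior points in $S_{m,n}$.

\begin{lemma}\label{lem_null}
  If $\ten{A}$ is not a P-tensor, then $(\ten{A}+\ten{D})_S\,\y^d={\bf 0}$ for some nonempty $S\subseteq[n]$, some nonnegative diagonal tensor $\ten{D}$ and some nonzero real vector $\y$.
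\end{lemma}
\begin{proof}
  Take $\x\neq{\bf 0}$ with $x_i^d(\ten{A}\x^d)_i\leq0$ for all $i$. Let $S$ be its support and $\y$ its restriction to $S$. For $i\in S$, let the $i$-th diagonal entry of $\ten{D}$ be $-(\ten{A}\x^d)_i/x_i^d$.
\end{proof}

We next recall the resultant $\Res(F_1,\dots,F_n)$ of forms of positive degrees $d_1,\dots,d_n$ in $x_1,\dots,x_n$. The following properties can be found in \cite[Chapter 3]{CLO05} and \cite{Jouanolou91}.
\begin{description}
  \item[(R1)] It is an integer polynomial in the coefficients, homogeneous of degree $\prod_{j\neq i}d_j$ in those of $F_i$. It vanishes if and only if the forms have a common nonzero complex zero. It equals $1$ when $F_i=x_i^{d_i}$ for all $i$, and it is the determinant when the forms are linear.
  \item[(R2)] It is multiplicative in each argument, and it is unchanged when the same permutation is applied to the forms and to the variables.
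  \item[(R3)] Let $\bar F_i$ be $F_i$ with $x_n=0$. If $\Res(\bar F_1,\dots,\bar F_{n-1})\neq0$, then
  $$
  \Res(F_1,\dots,F_n)=\Res(\bar F_1,\dots,\bar F_{n-1})^{d_n}\prod_{\xi}F_n(\xi,1),
  $$
  where $\xi\in\mathbb{C}^{n-1}$ runs with multiplicity over the solutions of $F_i(\xi,1)=0$, $i<n$. In particular, $\Res(F_1,\dots,F_{n-1},x_n)=\Res(\bar F_1,\dots,\bar F_{n-1})$ identically.
  \item[(R4)] If the degrees are equal and $\det G=1$, then the systems $F(\x)$ and $G^\top F(G\x)$ have the same resultant.
\end{description}

\begin{definition}[Determinant \cite{HHLQ13,Qi05}]
  The determinant $\det(\ten{A})$ is the resultant of the $n$ components of $\ten{A}\x^d$. The principal minors of $\ten{A}$ are the numbers $\det(\ten{A}_S)$ with $\emptyset\neq S\subseteq[n]$.
\end{definition}

The principal minors depend only on the map $\x\mapsto\ten{A}\x^d$. The eigenvalues of $\ten{A}$ are the $nd^{n-1}$ roots of $\det(\lambda\ten{I}-\ten{A})$. We write $\rho(\ten{A})$ for their largest modulus and $\Tr_k(\ten{A})$ for the sum of their $k$-th powers.

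A Z-tensor has the form $s\ten{I}-\ten{B}$ with $\ten{B}$ nonnegative, and it is a nonsingular M-tensor if $s>\rho(\ten{B})$. The comparison tensor $\ten{M}(\ten{A})$ has diagonal entries $|a_{i\cdots i}|$ and off-diagonal entries $-|a_{iW}|$. If it is a nonsingular M-tensor, then $\ten{A}$ is a nonsingular H-tensor. This holds if and only if $\ten{M}(\ten{A})\y^d>{\bf 0}$ for some $\y>{\bf 0}$ \cite{Ding13}. Finally, $\ten{A}$ is diagonally dominant if $|a_{i\cdots i}|\geq\sum_{W\neq i\cdots i}|a_{iW}|$ for all $i$.

\section{Principal Minors of P- and P$_0$-Tensors}

One half of the theorem of Fiedler and Pt\'ak holds for P$_0$-tensors of every order.

\begin{theorem}\label{thm_nonneg}
  All principal minors of a P$_0$-tensor are nonnegative.
\end{theorem}
\begin{proof}
  It is enough to prove $\det(\ten{A})\geq0$, which we do by induction on $n$. The case $n=1$ is clear. By continuity we may assume that $\ten{A}$ is a P-tensor with $\det(\ten{A}_{[n-1]})\neq0$, and this minor is then positive by induction. Apply (R3) to $F=\ten{A}\x^d$. The nonreal solutions $\xi$ come in conjugate pairs of equal multiplicity, so their total contribution is nonnegative. If $\xi$ is real, then the first $n-1$ components of $F(\xi,1)$ vanish, and the P-property forces $F_n(\xi,1)>0$.
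\end{proof}

The strict inequality and the converse both fail as soon as $m\geq3$.

\begin{example}\label{ex_fail}
  Let $n=2$ and $d\geq2$. A tensor with $(\ten{A}\x^d)_i=x_i^{d-2}(x_1^2+x_2^2)$ is a P-tensor, and its determinant is zero. A tensor with
  $$
  \ten{A}\x^d=\big(x_1^{d-2}(x_1^2-2x_2^2),\ x_2^{d-2}(x_2^2-2x_1^2)\big)^\top
  $$
  has principal minors $1$, $1$ and $9$. It maps $(1,1)^\top$ to $(-1,-1)^\top$, so it is not a P$_0$-tensor.
\end{example}

To obtain a converse, we show that a real zero can always be turned into a negative determinant.

\begin{lemma}\label{lem_sign}
  Let $\ten{B}\in T_{m,n}$ satisfy $\ten{B}\x^d={\bf 0}$ for a nonzero real $\x$. Then $\det(\ten{B}+\ten{E})<0$ for some arbitrarily small $\ten{E}\in S_{m,n}$.
\end{lemma}
\begin{proof}
  The case $n=1$ is clear. For $n\geq2$, the substitution in (R4) maps $S_{m,n}$ onto itself, so we may assume $\x={\bf e}_n$. Put $\ten{U}={\bf e}_n^{\otimes m}$ and consider the homogeneous polynomial
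  $$
  g(\ten{X})=\frac{\partial}{\partial s}\det(\ten{X}+s\,\ten{U})\Big|_{s=0}.
  $$
  We first find a symmetric $\ten{C}$ with $\ten{C}{\bf e}_n^d={\bf 0}$ and $g(\ten{C})\neq0$. For $m=2$, take ${\rm diag}(1,\dots,1,0)$. For $m\geq3$, define $\ten{C}$ by
  $$
  \ten{C}\y^m=\sum_{i<n}\Big(\lambda_iy_i^m+\frac m2\,y_i^2y_n^{m-2}\Big),\qquad \lambda_i=2^{-i(m-2)}.
  $$
  By (R3), $\det(\ten{C}+s\,\ten{U})$ is a positive constant times
  $$
  \prod_\xi\Big(s+\frac{m-2}{2}\sum_{i<n}\xi_i^2\Big),
  $$
  where each $\xi_i$ runs over the roots of $\lambda_it^{m-1}+t$. These roots are simple, and the nonzero ones have modulus $2^i$. As $4^i>\sum_{j<i}4^j$, the sum $\sum_i\xi_i^2$ vanishes only for $\xi={\bf 0}$. Hence $s=0$ is a simple root, and $g(\ten{C})\neq0$.

  The polynomial $t\mapsto g(\ten{B}+t\,\ten{C})$ has leading coefficient $g(\ten{C})$, so it is nonzero for all small $t>0$. Also $\det(\ten{B}+t\,\ten{C})=0$, because ${\bf e}_n$ is still a zero. Thus $\ten{E}=t\,\ten{C}+s\,\ten{U}$ works for small $s$ of the appropriate sign.
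\end{proof}

\begin{theorem}\label{thm_fp}
  Let $\ten{A}\in T_{m,n}$.
  \begin{enumerate}
    \item[(i)] $\ten{A}$ is a P-tensor if and only if there is an $\epsilon>0$ such that $\ten{A}+\ten{D}+\ten{E}$ has nonnegative principal minors for all nonnegative diagonal $\ten{D}$ and all $\ten{E}\in S_{m,n}$ with $\|\ten{E}\|<\epsilon$.
    \item[(ii)] Suppose that $m$ is odd or that $\ten{A}$ is symmetric. Then $\ten{A}$ is a P$_0$-tensor if and only if $\ten{A}+\ten{C}$ has nonnegative principal minors for all $\ten{C}\in CP_{m,n}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (i) If $\ten{A}$ is a P-tensor, then so is $\ten{A}+\ten{E}$ for all small $\ten{E}$, and hence so is $\ten{A}+\ten{E}+\ten{D}$. Theorem \ref{thm_nonneg} applies to it. If $\ten{A}$ is not a P-tensor, take $S$ and $\ten{D}$ from Lemma \ref{lem_null}. Apply Lemma \ref{lem_sign} to $(\ten{A}+\ten{D})_S$, and extend the perturbation by zeros.

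  (ii) Let $\ten{A}$ be a P$_0$-tensor and $\ten{C}\in CP_{m,n}$. For odd $m$ we have $\ten{C}\x^d\geq{\bf 0}$ for all $\x$, and for even $m$ both tensors are PSD. In either case $\ten{A}+\ten{C}$ is a P$_0$-tensor, and Theorem \ref{thm_nonneg} applies. Conversely, let $\ten{C}_0$ be an interior point of $CP_{m,n}$ in $S_{m,n}$, and let $t>0$. For all small $\ten{E}\in S_{m,n}$ and all nonnegative diagonal $\ten{D}$, the tensor $t\,\ten{C}_0+\ten{E}+\ten{D}$ is CP. So $\ten{A}+t\,\ten{C}_0$ is a P-tensor by (i), and we let $t\to0$.
\end{proof}

This theorem also relates two of the proposed extensions of PSD tensors. For $K\subseteq T_{m,n}$, let $K^\dagger$ be the set of all $\ten{A}\in T_{m,n}$ such that $\ten{A}+\ten{C}$ has nonnegative principal minors for every $\ten{C}\in K$. For odd $m$, put
$$
R_{m,n}=\{\ten{C}\in T_{m,n}:\ \ten{C}\x^d\geq{\bf 0}\text{ for all }\x\in\R^n\}.
$$
The symmetric members of $R_{m,n}$ are the strongly PSD tensors of \cite{QiCui25}. The PSD cone is its own dual in this sense, and in odd order it is replaced by a dual pair.

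\begin{corollary}
  If $m$ is even, then $PSD_{m,n}^\dagger\cap S_{m,n}=PSD_{m,n}$. If $m$ is odd, then $R_{m,n}^\dagger=P_0(m,n)$ and $P_0(m,n)^\dagger=R_{m,n}$.
\end{corollary}
\begin{proof}
  For even $m$, the cone $PSD_{m,n}$ is closed under addition and contains $CP_{m,n}$, so Theorems \ref{thm_nonneg} and \ref{thm_fp} give the claim. For odd $m$, we have $CP_{m,n}\subseteq R_{m,n}$ and $P_0(m,n)+R_{m,n}\subseteq P_0(m,n)$. The same theorems give $R_{m,n}^\dagger=P_0(m,n)$ and $R_{m,n}\subseteq P_0(m,n)^\dagger$.

  Now let $\ten{C}\in P_0(m,n)^\dagger$. Since $P_0(m,n)+CP_{m,n}\subseteq P_0(m,n)$, Theorem \ref{thm_fp} shows that $\ten{A}+\ten{C}$ is a P$_0$-tensor whenever $\ten{A}$ is. Suppose that $(\ten{C}\x^d)_i<0$ for some $\x$ and $i$. We may assume that $\x$ has no zero entry. Choose $\ten{A}$ with $(\ten{A}\y^d)_i=0$ and $(\ten{A}\y^d)_j=-ty_i^d$ for $j\neq i$. It is a P$_0$-tensor: use the index $i$ if $y_i\neq0$, and any index in the support of $\y$ otherwise. But $(\ten{A}+\ten{C})\x^d<{\bf 0}$ for large $t$, a contradiction.
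\end{proof}

\section{Linearization of Tensors}

We now construct the matrix in \eqref{eq_main}. Let $\Omega$ be the set of words over $[n]$ of length at most $d-1$, including the empty word $\circ$. Put $\nu=|\Omega|$, so that $c=\nu-d$.

A \emph{state} is a pair $(i,h)$ with $i\in[n]$ and $h=(h_1,\dots,h_n)\in\Omega^n$. It describes a walker standing at the vertex $i$, together with a queue $h_j$ of destinations at each vertex $j$, much as in the Eulerian walks of \cite{PDDK96}. The state is \emph{idle} if $h_i=\circ$, and \emph{busy} otherwise. In a busy state with $h_i=jw$, the \emph{forced move} reads the letter $j$: the walker goes to $j$ and leaves the queue $w$ at $i$. Forced moves shorten the queues, so they always end in an idle state.

In an idle state $s=(i,h)$ we may \emph{load} any word $W=jw\in[n]^d$. The walker again reads $j$, goes to $j$ and leaves the queue $w$ at $i$, and then makes all forced moves. We denote the resulting idle state by $sW$.

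\begin{definition}[Queue matrix]
  The queue matrix $\lift{A}$ of $\ten{A}\in T_{m,n}$ is indexed by the $n\nu^{n-1}$ idle states, and its entries are
  $$
  \lift{A}_{st}=\sum_{W:\,sW=t}a_{iW},\qquad s=(i,h).
  $$
\end{definition}

\begin{example}\label{ex_two}
  Let $m=3$ and $n=2$, so that $c=1$. Record an idle state by the position of the walker and the queue at the other vertex. In the order $(1,\circ)$, $(1,1)$, $(1,2)$, $(2,\circ)$, $(2,2)$, $(2,1)$,
  $$
  \lift{A}=\begin{bmatrix}
    a_{111}&0&0&a_{112}&a_{122}&a_{121}\\
    a_{112}+a_{121}&a_{111}&0&a_{122}&0&0\\
    0&0&a_{111}&a_{112}&a_{122}&a_{121}\\
    a_{221}&a_{211}&a_{212}&a_{222}&0&0\\
    a_{211}&0&0&a_{221}+a_{212}&a_{222}&0\\
    a_{221}&a_{211}&a_{212}&0&0&a_{222}
  \end{bmatrix}.
  $$
  Its determinant is $a_{111}a_{222}$ times the Sylvester determinant $\det(\ten{A})$.
\end{example}

The proof of \eqref{eq_main} rests on an identity for operator determinants. That its two sides vanish together goes back to Atkinson \cite{Atkinson72}. We need the equality itself, and we include a proof.

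\begin{lemma}\label{lem_op}
  For $i,j\in[n]$, let $M_{ij}$ be a complex matrix indexed by $\Omega$, and put $M_i(\x)=\sum_jx_jM_{ij}$. Define a matrix $H$, indexed by all states, by
  $$
  H_{(i,h),(j,h')}=\begin{cases}(M_{ij})_{h_ih'_i},&\text{if }h_l=h'_l\text{ for all }l\neq i,\\ 0,&\text{otherwise}.\end{cases}
  $$
  Then $\det H=\Res\big(\det M_1(\x),\dots,\det M_n(\x)\big)$.
\end{lemma}
\begin{proof}
  Denote the right-hand side by $f(M)$, where $M=(M_{ij})$. Both $f$ and $\det H$ are homogeneous polynomials of degree $n\nu^n$ in the entries of $M$, and both equal $1$ when $M_i(\x)=x_iI$ for all $i$. So it suffices to show that $f$ divides $\det H$.

  By (R1), $f(M)=0$ if and only if there are nonzero vectors $\x,{\bf u}_1,\dots,{\bf u}_n$ with
  \begin{equation}\label{eq_inc}
  M_i(\x){\bf u}_i={\bf 0},\qquad i=1,\dots,n.
  \end{equation}
  For fixed vectors these are $n\nu$ independent linear conditions on $M$. The solutions of \eqref{eq_inc} therefore form a vector bundle over $\mathbb{P}^{n-1}\times(\mathbb{P}^{\nu-1})^n$. The zero set of $f$ is the image of this bundle, hence it is irreducible. Thus $f=f_0^k$ with $f_0$ irreducible.

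  Restrict $f$ to the tuples of diagonal matrices, and let $\ell_{ip}(\x)$, $p\in\Omega$, be the diagonal entries of $M_i(\x)$. By (R2), the restriction is
  $$
  \prod_{(p_1,\dots,p_n)\in\Omega^n}\Res(\ell_{1p_1},\dots,\ell_{np_n}).
  $$
  The factors are determinants of generic matrices, so they are irreducible, and no two involve the same set of variables. Hence $k=1$ and $f$ is irreducible.

  Finally, the $i$-th block of $H(\x\otimes{\bf u}_1\otimes\dots\otimes{\bf u}_n)$ is ${\bf u}_1\otimes\dots\otimes M_i(\x){\bf u}_i\otimes\dots\otimes{\bf u}_n$. So \eqref{eq_inc} implies $\det H=0$, and $f$ divides $\det H$ by the Nullstellensatz.
\end{proof}

\begin{theorem}\label{thm_main}
  The map $\ten{A}\mapsto\lift{A}$ is linear and sends $\ten{I}$ to the identity matrix. It sends diagonal, nonnegative, diagonally dominant and Z-tensors to matrices of the same kind. For every $\ten{A}\in T_{m,n}$,
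  $$
  \det \lift{A} = \prod_{\emptyset\neq S\subseteq[n]} \det(\ten{A}_S)^{\,c^{\,n-|S|}}.
  $$
\end{theorem}
\begin{proof}
  Let $s=(i,h)$ be idle. If $W=i\cdots i$, then $sW=s$. Otherwise the walker reaches some $j\neq i$, where it either halts or shortens $h_j$, and so $sW\neq s$. Thus $\lift{A}_{ss}=a_{i\cdots i}$, and each other entry $a_{iW}$ contributes to exactly one off-diagonal position in the row $s$. This proves everything except the determinant formula.

  Put $F=\ten{A}\x^d$. Define $M_i(\x)$ by its rows:
  $$
  \text{row }\circ:\quad\sum_{j\in[n],\ w\in[n]^{d-1}}a_{ijw}\,x_j\,{\bf e}_w^\top,
  \qquad\qquad
  \text{row }jw:\quad x_i{\bf e}_{jw}^\top-x_j{\bf e}_w^\top .
  $$
  The vector ${\bf u}$ with $u_w=x^w/x_i^{|w|}$ satisfies $u_\circ=1$ and $M_i(\x){\bf u}=x_i^{1-d}F_i\,{\bf e}_\circ$. We may replace the column $\circ$ of $M_i(\x)$ by $M_i(\x){\bf u}$ without changing the determinant. The submatrix on the nonempty words, ordered by length, is triangular with diagonal entries $x_i$. Therefore
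  $$
  \det M_i(\x)=x_i^{\nu-1}\,x_i^{1-d}F_i=x_i^cF_i .
  $$
  Let $H$ be the matrix of Lemma \ref{lem_op}. Expand $\Res(x_1^cF_1,\dots,x_n^cF_n)$ by multiplicativity. The choice of $F_i$ for $i\in S$ and of $x_i$ for $i\notin S$ occurs $c^{n-|S|}$ times. By (R2) and (R3) its resultant is $\det(\ten{A}_S)$, or $1$ if $S$ is empty. So $\det H$ is the required product.

  It remains to show that $\det H=\det\lift{A}$. For a busy state $s$, the row $s$ of $H$ is ${\bf e}_s^\top-{\bf e}_{s'}^\top$, where $s'$ results from one forced move. For an idle state $s=(i,h)$, it is $\sum_{j,w}a_{ijw}{\bf e}_{(j,h')}^\top$, where $h'$ is $h$ with $h_i$ replaced by $w$. Let $Y$ be the $0$-$1$ matrix whose row for a busy state marks the idle state at which its forced moves end. Listing the idle states first, we get
  $$
  H\begin{bmatrix}I&0\\ Y&I\end{bmatrix}=\begin{bmatrix}\lift{A}&\ast\\ 0&I-N\end{bmatrix},
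  $$
  where $N$ records the forced moves between busy states. Since $N$ is nilpotent, the proof is complete.
\end{proof}

\begin{corollary}
  Let $m\geq3$, $n\geq2$ and $\ten{A}\in T_{m,n}$.
  \begin{enumerate}
    \item[(i)] The eigenvalues of $\lift{A}$ are exactly the eigenvalues of the principal subtensors of $\ten{A}$.
    \item[(ii)] If $\lift{A}$ is a P-matrix, then $\ten{A}$ is a P-tensor with positive principal minors.
    \item[(iii)] A Z-tensor $\ten{A}$ is a nonsingular M-tensor if and only if $\lift{A}$ is a nonsingular M-matrix.
  \end{enumerate}
\end{corollary}
\begin{proof}
  Here $c\geq1$. For (i), apply Theorem \ref{thm_main} to $\lambda\ten{I}-\ten{A}$. For (ii), the sum of a P-matrix and a nonnegative diagonal matrix is nonsingular. So no principal minor of $\ten{A}+\ten{D}$ vanishes when $\ten{D}$ is nonnegative and diagonal, and we apply Lemma \ref{lem_null} and Theorem \ref{thm_nonneg}. For (iii), a nonnegative tensor $\ten{B}$ satisfies $\rho(\ten{B}_S)\leq\rho(\ten{B})$ \cite[Corollary 2.3]{Gowda15}, so $\rho(\lift{B})=\rho(\ten{B})$ by (i).
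\end{proof}

\section{Determinants of Structured P- and P$_0$-Tensors}

In a graph, a rooted spanning forest assigns to each vertex either an edge or the order to stop, in such a way that a walker who obeys it stops from every starting point. For tensors, the assignment may also depend on the queues.

\begin{definition}[Forest]
  A table $\varphi$ assigns to each idle state $s=(i,h)$ either the symbol ``stop'' or a word $\varphi(s)\in[n]^d$ other than $i\cdots i$. Its cycles are the cycles of the partial map $s\mapsto s\varphi(s)$, and their number is ${\rm cyc}(\varphi)$. A table without cycles is called a forest.
\end{definition}

Let $\ten{A}$ be diagonally dominant with nonnegative diagonal entries, and put
$$
z_i=a_{i\cdots i}-\sum_{W\neq i\cdots i}|a_{iW}|\geq0.
$$
In a table $\varphi$, an idle state $(i,h)$ gets the weight $z_i$ if it is told to stop, and $|a_{iW}|$ if it is assigned $W$. Let $\omega(\varphi)$ be the product of these weights. A cycle is called \emph{odd} if an odd number of the entries $a_{iW}$ along it are positive.

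\begin{theorem}\label{thm_forest}
  If $\ten{A}$ is diagonally dominant with nonnegative diagonal entries, then
  $$
  \prod_{\emptyset\neq S\subseteq[n]} \det(\ten{A}_S)^{\,c^{\,n-|S|}}=\sum_\varphi2^{{\rm cyc}(\varphi)}\,\omega(\varphi),
  $$
  where $\varphi$ runs over the tables all of whose cycles are odd. If $\ten{A}$ is also a Z-tensor, the sum runs over the forests.
\end{theorem}
\begin{proof}
  The row $s=(i,h)$ of $\lift{A}$ equals
  $$
  z_i\,{\bf e}_s^\top+\sum_{W\neq i\cdots i}|a_{iW}|\big({\bf e}_s+{\rm sgn}(a_{iW})\,{\bf e}_{sW}\big)^\top .
  $$
  By multilinearity, $\det\lift{A}=\sum_\varphi\omega(\varphi)\det(I-N_\varphi)$, where $\varphi$ runs over the tables of nonzero weight. Here $N_\varphi$ has the entry $-{\rm sgn}(a_{i\varphi(s)})$ at $(s,s\varphi(s))$ for each state that is assigned a word, and zeros elsewhere. The matrix $I-N_\varphi$ is block triangular, with one diagonal block for each cycle and a block $[1]$ for each remaining state. The block of a cycle has determinant $2$ if the cycle is odd, and $0$ otherwise. Now apply Theorem \ref{thm_main}.
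\end{proof}

Consider an $m$-uniform hypergraph $([n],E)$ with edge weights $w_e\geq0$. Its Laplacian tensor $\ten{L}$ and signless Laplacian tensor $\ten{Q}$ (see \cite{Qi2014}) are the symmetric tensors with
$$
(\ten{L}\x^d)_i=\sum_{e\ni i}w_e\Big(x_i^d-\prod_{j\in e\setminus\{i\}}x_j\Big),\qquad
(\ten{Q}\x^d)_i=\sum_{e\ni i}w_e\Big(x_i^d+\prod_{j\in e\setminus\{i\}}x_j\Big).
$$
A \emph{table of the hypergraph} assigns to each idle state $(i,h)$ either ``stop'', with a weight $z_i\geq0$, or an edge $e\ni i$, with the weight $w_e$. The edge stands for the word that lists $e\setminus\{i\}$ in increasing order.

\begin{corollary}\label{coro_kirchhoff}
  Let $\ten{Z}$ be the diagonal tensor with entries $z_1,\dots,z_n$. Then
  $$
  \prod_{\emptyset\neq S\subseteq[n]} \det\big((\ten{L}+\ten{Z})_S\big)^{\,c^{\,n-|S|}}=\sum_{\varphi}\omega(\varphi),
  $$
  where $\varphi$ runs over the tables of the hypergraph that are forests. The same product for $\ten{Q}+\ten{Z}$ is the sum of $2^{{\rm cyc}(\varphi)}\omega(\varphi)$ over the tables whose cycles all have odd length. In particular, both products are polynomials in $w$ and $z$ with nonnegative integer coefficients.
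\end{corollary}
\begin{proof}
  Move the whole coefficient of each monomial to its increasing word. This changes no principal minor, and Theorem \ref{thm_forest} applies to the new tensors.
\end{proof}

For $m=2$, the idle states are the vertices and $c=0$, so this is the classical matrix-forest theorem.

We next separate the individual minors. A \emph{closed walk} $\gamma$ of length $|\gamma|=k\geq1$ consists of an idle state $s$ and words $W_1,\dots,W_k$ with $sW_1\cdots W_k=s$. Suppose that $W_l$ is loaded at the vertex $i_l$. Then $\supp(\gamma)=\{i_1,\dots,i_k\}$, and the weight of $\gamma$ for a tensor $\ten{B}$ is $b(\gamma)=\prod_lb_{i_lW_l}$. Let $o_r$ be the state in which the walker is at $r$ and all queues are empty. A \emph{tour} is a closed walk that starts at some $o_r$.

The following lemma is a form of the trace formula of \cite{MS11,Shao15}. We derive it from Theorem \ref{thm_main}.

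\begin{lemma}\label{lem_trace}
  Suppose that $b_{iW}$ does not depend on the order of the letters of $W$. Then
  $$
  \Tr_k(\ten{B}_S)=d^{|S|-1}\sum_{\gamma}b(\gamma)
  $$
  for every nonempty $S\subseteq[n]$, where $\gamma$ runs over the tours of length $k$ with $\supp(\gamma)\subseteq S$.
\end{lemma}
\begin{proof}
  Consider a closed walk with support $T$ that starts at $(r,h)$. A queue outside $T$ is never refilled, so it is never read, and the walker stays in $T$. These queues can be chosen freely, in $\nu^{n-|T|}$ ways.

  For $j\in T$, let $L_j$ be the list of letters read at $j$. Let $u_j\geq1$ be the number of words loaded at $j$, and put $p_j=|h_j|$, so that $p_r=0$. The word $h_j$ followed by the words loaded at $j$ equals $L_j$ followed by $h_j$. Hence $L_j$ has length $du_j$, and $h_j$ consists of its first $p_j$ letters. The loaded words are obtained by moving these letters to the end of $L_j$ and cutting the result into blocks of length $d$.

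  Call nonempty lists $(L_j)_{j\in T}$ with letters in $T$ \emph{admissible} if a walker who starts at $r$ and follows them reads all letters and ends at $r$. By the preceding paragraph, the closed walks in question correspond bijectively to the following data: the queues outside $T$, admissible lists of lengths $du_j$ with $\sum_ju_j=k$, and arbitrary numbers $p_j\in\{0,\dots,d-1\}$ for $j\in T\setminus\{r\}$. Indeed, for any such data the last block at $j$ starts within $L_j$, so it is loaded, and its unread part is $h_j$.

  By the theorem of van Aardenne-Ehrenfest and de Bruijn \cite{AB51}, lists are admissible if and only if each $j\in T$ occurs $|L_j|$ times in total, and the arcs from each $j\neq r$ to the last letter of $L_j$ form a tree directed towards $r$. So admissibility is preserved when each list is permuted with its last position fixed. Each value of $p_j$ partitions the $du_j$ positions into blocks of size $d$, and any two such partitions differ by a permutation that fixes the last position. By the symmetry of $\ten{B}$, the total weight is therefore the same for all $d^{|T|-1}$ choices of $(p_j)$.

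  Let $t(T)$ be the total weight of the tours of length $k$ with support $T$. It depends only on $\ten{B}_T$. The trace of $\lift{B}^k$ is the total weight of all closed walks of length $k$. Using $\nu=c+d$, we obtain
  $$
  \tr\big(\lift{B}^k\big)=\sum_{T}\nu^{n-|T|}d^{|T|-1}t(T)=\sum_{S}c^{n-|S|}\,d^{|S|-1}\sum_{T\subseteq S}t(T),
  $$
  with $S$ and $T$ nonempty. Theorem \ref{thm_main}, applied to $\lambda\ten{I}-\ten{B}$, also gives $\tr(\lift{B}^k)=\sum_Sc^{n-|S|}\Tr_k(\ten{B}_S)$. By induction on $n$, the terms with $S\neq[n]$ agree in the two sums. Hence so do the terms with $S=[n]$.
\end{proof}

For a tensor $\ten{A}$ with positive diagonal entries, define $\ten{B}$ by
\begin{equation}\label{eq_b}
  b_{i\cdots i}=0,\qquad b_{iW}=-a_{iW}/a_{i\cdots i}\quad(W\neq i\cdots i).
\end{equation}
Let $\bar b_{iW}$ be the average of $b_{iW'}$ over the $d!$ rearrangements $W'$ of $W$. When $\det(\ten{A}_S)>0$, we define the \emph{normalized minor}
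$$
\delta(\ten{A}_S)=\det(\ten{A}_S)^{1/d^{|S|-1}},\qquad\delta(\ten{A}_\emptyset)=1.
$$
Like a minor of a matrix, it is homogeneous of degree one in each row.

\begin{proposition}\label{prop_log}
  Let $\ten{A}$ be a nonsingular H-tensor with positive diagonal entries. Then its principal minors are positive, and
  $$
  \log\delta(\ten{A}_S)=\sum_{i\in S}\log a_{i\cdots i}-\sum_{\gamma}\frac{\bar b(\gamma)}{|\gamma|},
  $$
  where $\gamma$ runs over the tours with $\supp(\gamma)\subseteq S$. The series converges absolutely.
\end{proposition}
\begin{proof}
  There are $\y>{\bf 0}$ and $\theta<1$ with $\sum_W|b_{iW}|y^W\leq\theta y_i^d$ for all $i$. If $\x$ is an eigenvector of $\ten{B}_S$, then the equation at an index maximizing $|x_i|/y_i$ shows that its eigenvalue has modulus at most $\theta$. Hence
  $$
  \det(\ten{A}_S)=\Big(\prod_{i\in S}a_{i\cdots i}\Big)^{d^{|S|-1}}\det(\ten{I}-\ten{B}_S),\qquad
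  \det(\ten{I}-\ten{B}_S)=\exp\Big(-\sum_{k\geq1}\frac{\Tr_k(\ten{B}_S)}{k}\Big).
  $$
  The traces do not change when $b$ is replaced by $\bar b$, so Lemma \ref{lem_trace} gives the formula. A tour that loads $u_j$ words at $j$ contains the letter $j$ exactly $du_j$ times. Its weight is therefore unchanged when $\bar b_{iW}$ is replaced by $\bar b_{iW}y^W/y_i^d$. It follows that the tours of length $k$ have total absolute weight at most $n\theta^k$.
\end{proof}

The inequalities of Ostrowski, Koteljanskii, Fischer and Hadamard now extend to all orders.

\begin{theorem}\label{thm_ineq}
  If $\ten{A}$ is a nonsingular H-tensor with positive diagonal entries, then $\det(\ten{A})\geq\det(\ten{M}(\ten{A}))>0$. If $\ten{A}$ is a nonsingular M-tensor, then
  $$
  \delta(\ten{A}_{S\cup T})\,\delta(\ten{A}_{S\cap T})\leq\delta(\ten{A}_S)\,\delta(\ten{A}_T)\qquad\text{for all }S,T\subseteq[n].
  $$
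  In particular, for a nonsingular M-tensor and a partition of $[n]$ into nonempty sets $S$ and $T$,
  $$
  \det(\ten{A})\leq\det(\ten{A}_S)^{d^{|T|}}\det(\ten{A}_T)^{d^{|S|}}\leq\prod_{i=1}^na_{i\cdots i}^{\,d^{n-1}}.
  $$
\end{theorem}
\begin{proof}
  Passing from $\ten{A}$ to $\ten{M}(\ten{A})$ replaces $b_{iW}$ by $|b_{iW}|$. The weight of a tour $\gamma$ then becomes at least $|\bar b(\gamma)|$, and Proposition \ref{prop_log} gives the first claim. A nonsingular M-tensor has positive diagonal entries, and all its tours have nonnegative weight. A tour is counted at least as often in the series for $S\cup T$ and $S\cap T$ together as in those for $S$ and $T$ together. This gives the second claim, and the last one follows by applying it to disjoint sets.
\end{proof}

\section{Computation of Determinants}

The determinant has degree $nd^{n-1}$, and deciding whether it vanishes is NP-hard (see \cite{GKP13}). A variant of the usual reduction shows that the P-property does not help.

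\begin{proposition}\label{prop_hard}
  It is NP-hard to decide whether a third-order P-tensor with integer entries has determinant zero.
\end{proposition}
\begin{proof}
  Given positive integers $s_1,\dots,s_n$, let
  $$
  (\ten{A}\x^2)_i=x_i^2+x_n^2\quad(i<n),\qquad(\ten{A}\x^2)_n=\Big(\sum_{i<n}s_ix_i\Big)^2+s_n^2x_n^2 .
  $$
  For real $\x$, the $i$-th component is positive whenever $x_i\neq0$, so $\ten{A}$ is a P-tensor. A nonzero complex zero can be scaled so that $x_n=1$ and $x_i=\pm\sqrt{-1}$ for $i<n$. Such a zero exists if and only if $\sum_{i\leq n}\pm s_i=0$ for some signs, which is the partition problem.
\end{proof}

In contrast, the queue matrix of a diagonally dominant tensor can be explored by a random walk, without ever being written down. Sampling closed walks is a familiar way to estimate logarithms of matrix determinants and permanents (see, e.g., \cite{Lyons05,Mann26}). It applies to tensors because Proposition \ref{prop_log} involves only $n$ starting states.

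Let $\ten{A}$ be diagonally dominant with positive diagonal entries, and let $\ten{B}$ be given by \eqref{eq_b}. In an idle state at the vertex $i$, a \emph{draw} selects the word $W$ with probability $|b_{iW}|$, shuffles its letters uniformly and loads the result. The sign of the draw is ${\rm sgn}(b_{iW})$. With the remaining probability, the draw stops the walk. Define a matrix $J\in\R^{n\times n}$ by
$$
J_{ij}=\frac1d\sum_W|b_{iW}|\cdot(\text{number of letters $j$ in $W$}).
$$

\begin{theorem}\label{thm_alg}
  Suppose that $\rho(J)<1$, and put $\kappa={\bf 1}^\top(I-J)^{-1}{\bf 1}$. For $0<\epsilon<1$, one can compute a random number which lies between $e^{-\epsilon}\delta(\ten{A})$ and $e^{\epsilon}\delta(\ten{A})$ with probability at least $3/4$, using an expected number of
  $$
  O\big(\epsilon^{-2}n^2\kappa\,(1+\log\kappa)^2\big)
  $$
  draws, and at most $d$ times as many moves of the walker.
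\end{theorem}
\begin{proof}
  Define $\y>{\bf 0}$ by $(y_1^d,\dots,y_n^d)^\top=(I-J)^{-1}{\bf 1}$. The inequality of arithmetic and geometric means gives $\sum_W|b_{iW}|y^W\leq\sum_jJ_{ij}y_j^d=y_i^d-1$. So $\ten{A}$ is a nonsingular H-tensor, and Proposition \ref{prop_log} applies.

  Start at $o_r$ and draw until the walk stops. Let $\tau$ be the number of draws. Among the first $\min(t,\tau)$ draws, let $U_j$ be the number made at $j$, and let $V_j$ be the number of letters $j$ in the selected words. Between two consecutive draws at $j$ the walker arrives at $j$ exactly $d$ times, and each arrival uses one of these letters. Hence $U_j\leq1+V_j/d$. Conditioning on the past at each draw gives $\mathbb{E}V_j=d\sum_i(\mathbb{E}U_i)J_{ij}$. Since $(I-J)^{-1}$ is nonnegative, it follows that $\sum_j\mathbb{E}U_j\leq\kappa$. Letting $t\to\infty$, we get $\mathbb{E}\tau\leq\kappa$.

  Let $\sigma_k$ be the product of the signs of the first $k$ draws. Let $X_r$ be the sum of $\sigma_k/k$ over all $k$ such that the $k$-th loaded word leads to $o_r$. Then $|X_r|\leq1+\log\tau$. The function $(1+\log t)^2$ is increasing and concave for $t\geq1$, so $\mathbb{E}X_r^2\leq(1+\log\kappa)^2$. The expected value of the sign of a draw at $i$ times the indicator that it loads $W$ is $\bar b_{iW}$. Therefore $\mathbb{E}X_r$ is the sum of $\bar b(\gamma)/|\gamma|$ over the tours from $o_r$.

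  Take the $n$ walks independently and put $X=\sum_rX_r$. Then
  $$
  \mathbb{E}X=\sum_i\log a_{i\cdots i}-\log\delta(\ten{A}),\qquad{\rm Var}\,X\leq n(1+\log\kappa)^2 .
  $$
  Let $\bar X$ be the mean of $\lceil4n(1+\log\kappa)^2/\epsilon^2\rceil$ independent copies of $X$. By Chebyshev's inequality, $e^{-\bar X}\prod_ia_{i\cdots i}$ has the required accuracy. Each move reads one drawn letter, which bounds the number of moves.
\end{proof}

If $\sum_W|b_{iW}|\leq\theta<1$ for all $i$, then $\kappa\leq n/(1-\theta)$. For hypergraphs no strict dominance is needed.

\begin{corollary}
  Let $([n],E)$ be a connected unweighted $m$-uniform hypergraph, and let $S$ be a nonempty proper subset of $[n]$. Then $\delta(\ten{L}_S)$ and $\delta(\ten{Q}_S)$ can be approximated within a factor $e^{\pm\epsilon}$, with probability at least $3/4$, in expected time polynomial in $m$, $n$, $|E|$ and $1/\epsilon$.
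\end{corollary}
\begin{proof}
  A draw at $i$ picks a uniform edge $e\ni i$. It stops if $e\not\subseteq S$, and otherwise it loads $e\setminus\{i\}$ in random order. So it suffices to show that $\rho(J)<1$ and $\kappa\leq m^2n^2|E|$. The matrix $\Lambda={\rm diag}(\deg i)_{i\in S}\,(I-J)$ is symmetric, and
  $$
  {\bf f}^\top\Lambda{\bf f}=\frac1d\sum_{e\subseteq S}\ \sum_{\{i,j\}\subseteq e}(f_i-f_j)^2+\sum_{e\not\subseteq S}\ \sum_{i\in e\cap S}f_i^2 .
  $$
  Each $i\in S$ is joined, by a path with at most $n$ vertices whose edges lie in $S$, to a vertex of an edge not contained in $S$. The Cauchy--Schwarz inequality along this path gives $f_i^2\leq nd\,{\bf f}^\top\Lambda{\bf f}$. So $I-J$ is nonsingular. Since $J$ is nonnegative with row sums at most $1$, we get $\rho(J)<1$. For ${\bf f}=(I-J)^{-1}{\bf 1}$ we have ${\bf f}^\top\Lambda{\bf f}=\sum_if_i\deg i\leq m|E|\max_if_i$. Hence $\max_if_i\leq ndm|E|$, and the bound on $\kappa=\sum_if_i$ follows.
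\end{proof}

\section{Conclusions}

The P-tensors of Ding, Luo and Qi have been characterized by principal minors in all orders. A product of powers of the principal minors of any tensor has been written as the determinant of a matrix with the same sign structure. This has led to a matrix-forest theorem for diagonally dominant tensors and hypergraph Laplacians, to determinantal inequalities for M- and H-tensors, and to an algorithm for the normalized determinant.

Corollary \ref{coro_kirchhoff} concerns the product of the minors, and a factor of a polynomial with nonnegative coefficients may have negative ones. We have not been able to decide whether the single factor $\det(\ten{L}+\ten{Z})$ always has nonnegative coefficients in the edge weights and the entries of $\ten{Z}$. The same question is open for general diagonally dominant Z-tensors.

\end{document}
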